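\documentclass[a4paper,10pt]{scrartcl}
\usepackage[british]{babel}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\st}{\quad\text{s.t.}\quad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bfseries Universal Counterexamples for Flat Regularizations of Cardinality Constraints and a Sharp Threshold for the Scholtes-type Regularization of Convex Problems}

\bigskip
Claude. Autonomous unpublished manuscript
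\end{center}

\begin{abstract}
We ask which optimality conditions a regularization method for cardinality constrained problems can guarantee at limits of local minima of its subproblems. We consider problem independent schemes whose relaxation or penalty is flat where the cardinality constraint is inactive. We construct a strongly convex quadratic program with CC-MFCQ and a single local minimum, on which every symmetric scheme of this kind has local minima converging to a point with a feasible first order descent direction. A quartic polynomial shows that no scheme which is flat of order two guarantees the second order necessary condition, even under CC-LICQ. For convex $C^2$ problems with CC-MFCQ we find the exact threshold. A limit of local minima of the Scholtes-type regularization is a local minimum if the unused cardinality is zero or exceeds the rank defect in CC-LICQ. For all other possible values of these two numbers, every flat scheme that keeps the remaining constraints fails on some problem.
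\end{abstract}

\section{Introduction}

This article concerns the cardinality constrained problem
\begin{equation}\label{eq:cc}
\min_{x\in\R^n} f(x)\st x\in X,\quad \|x\|_0\le\kappa,
\end{equation}
where $X=\{x\mid g(x)\le0,\ h(x)=0\}$ and $1\le\kappa<n$. Best subset regression and sparse portfolio selection have this form.

Burdakov, Kanzow and Schwartz \cite{BKS} rewrite \eqref{eq:cc} as a continuous program with auxiliary variables. This program can have local minima that do not correspond to local minima of \eqref{eq:cc}. It is usually solved through a family of regularized programs. For the Scholtes-type regularization, limits of KKT points are S-stationary under the constraint qualification CC-MFCQ \cite{BBCS}. Broesamle \cite{Br} obtains M-stationary limits for general classes of penalty and regularization functions. Neither property excludes feasible descent directions when $\|x\|_0<\kappa$.

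Bucher and Schwartz \cite{BS} derive second order conditions and show that strict local minima of \eqref{eq:cc} can be approximated by local minima of the Scholtes-type programs. They also give an example in which the method avoids a spurious local minimum of the reformulation, and they suggest that this behaviour is typical. This raises two questions. When is a limit of local minima of the regularized programs a local minimum of \eqref{eq:cc}? Could a different regularization do better?

The closest results concern individual methods. The idea of improving limit points through second order conditions for the regularized programs goes back to Scholtes \cite{Sch}. L\"ammel and Shikhman \cite{LS} perturb the reformulation and relate Morse indices along its Scholtes-type regularization, assuming linear independence and nondegeneracy. Medeiros et al.\ \cite{MRSS} obtain a weak second order condition at limits of an augmented Lagrangian method. Birgin and Mart\'inez \cite{BM} exclude first order descent directions at limits of a method with swaps under linear independence. They show that a Mangasarian--Fromovitz condition does not suffice for their method. For complementarity constraints such a condition does suffice if one solves combinatorial subproblems \cite{NL}.

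We prove lower bounds for a whole class of methods, the \emph{flat} schemes of Definition~\ref{def:scheme}. The class contains the regularizations from \cite{BKS,BBCS} and all differentiable penalty schemes. No separability or particular formula is assumed, and the inequality constraints may be kept, penalized or treated by a barrier. The results depend on the \emph{slack} $\sigma=\kappa-\|x^*\|_0$ of the limit $x^*$ and on its \emph{defect} $\delta$, the number of independent linear relations among the gradients in CC-LICQ.
\begin{itemize}
\item On one strongly convex quadratic program with CC-MFCQ, every symmetric flat scheme has local minima converging to a point with a feasible first order descent direction (Theorem~\ref{thm:first}). The program depends only on $n$, $\kappa$ and the prescribed slack $1\le\sigma<\kappa$.
\item For $n\ge\kappa+2$ there is a quartic polynomial with $X=\R^n$ on which every symmetric scheme that is flat of order two has a limit violating the second order necessary condition from \cite{BS,PXF} (Theorem~\ref{thm:second}).
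\item For convex $C^2$ problems with CC-MFCQ, limits of local minima of the Scholtes-type programs are local minima of \eqref{eq:cc} unless $1\le\sigma\le\delta$. In that range no flat scheme that keeps the constraints has this guarantee (Corollary~\ref{cor:threshold}).
\end{itemize}
Schemes without symmetry fail on a relabelled copy of the same problems. The lower bounds assert that spurious local minima exist. They do not assert that a solver reaches them from a given starting point.

Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:lower} contains the two lower bounds, and Section~\ref{sec:scholtes} the matching convergence result.

We write $\|\cdot\|$ for the Euclidean norm, $\overline{B_r(x)}$ for the closed ball, $e_i$ for the unit vectors, $e$ for the vector of ones and $\circ$ for the componentwise product. We set $\Sigma=\{x\mid\|x\|_0\le\kappa\}$ and $\X=X\cap\Sigma$. The indicator function of a set is $0$ on the set and $\infty$ elsewhere. We call \eqref{eq:cc} convex if $f$ and all $g_i$ are convex and $h$ is affine.

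\section{Constraint Qualifications, Slack and Defect}\label{sec:prelim}

Throughout, $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ are twice continuously differentiable, and $L(x,\lambda,\mu)=f(x)+\lambda^Tg(x)+\mu^Th(x)$. The Scholtes-type programs are
\[
\text{NLP}(t):\quad\min_{x,y}f(x)\st x\in X,\quad 0\le y\le e,\quad e^Ty\ge n-\kappa,\quad -te\le x\circ y\le te,
\]
and NLP$(0)$ is the continuous reformulation. Let $I_g(x)=\{i\mid g_i(x)=0\}$ and $I_0(x)=\{i\mid x_i=0\}$. We use the following notions as in \cite{BS}.

\begin{definition}
Let $(x^*,y^*)$ be feasible for NLP$(0)$. Consider $(\lambda,\mu,\gamma)\in\R^m\times\R^p\times\R^n$ with $\supp(\lambda)\subseteq I_g(x^*)$ and $\supp(\gamma)\subseteq I_0(x^*)$.
\begin{enumerate}[label=(\alph*)]
\item \emph{CC-LICQ} holds at $x^*$ if $Dg(x^*)^T\lambda+Dh(x^*)^T\mu+\gamma=0$ has no nonzero solution of this form. \emph{CC-MFCQ} holds if it has none with $\lambda\ge0$.
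\item The triple is an \emph{S-stationary multiplier} if $\lambda\ge0$, $\nabla_xL(x^*,\lambda,\mu)+\gamma=0$, and $\gamma_i=0$ whenever $y_i^*=0$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:defect}
Let $x^*\in\X$. Let $c$ be the vector of the functions $g_i$, $i\in I_g(x^*)$, and $h_1,\dots,h_p$. The \emph{slack} and the \emph{defect} of $x^*$ are
\[
\sigma(x^*)=\kappa-\|x^*\|_0,\qquad
\delta(x^*)=|I_g(x^*)|+p-\rank\big(\partial c(x^*)/\partial x_i\big)_{i\in\supp(x^*)}.
\]
\end{definition}

Thus CC-LICQ means $\delta(x^*)=0$. If CC-MFCQ holds at $x^*=0$, then there are no active constraints. Under CC-MFCQ a positive defect therefore requires $\sigma(x^*)<\kappa$.

Consider the directions $d$ with
\[
\nabla f(x^*)^Td\le0,\qquad \nabla g_i(x^*)^Td\le0\ \ (i\in I_g(x^*)),\qquad Dh(x^*)d=0.
\]
Those with $d_i=0$ whenever $y_i^*>0$ form the cone $\mathcal C(x^*,y^*)$, which is the $x$-part of the CC-critical cone of \cite{BS}. Those with $|\supp(d)\cap I_0(x^*)|\le\sigma(x^*)$ form the cone $\mathcal C_\X(x^*)$. By \cite[Theorem 4.1]{PXF} and \cite[Corollary 3.6]{BS}, a local minimum $x^*$ of \eqref{eq:cc} with CC-LICQ and its unique multiplier satisfy
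\begin{equation}\label{eq:sonc}
d^T\nabla^2_{xx}L(x^*,\lambda,\mu)d\ge0\qquad\text{for all }d\in\mathcal C_\X(x^*).
\end{equation}

\section{Lower Bounds for Flat Regularization Schemes}\label{sec:lower}

In this section there are no equality constraints. We describe a method by what remains of its subproblems after minimizing over the auxiliary variables.

\begin{definition}\label{def:scheme}
A \emph{scheme} is a family of lower semicontinuous functions $P_t:\R^n\to[0,\infty]$ and $Q_t:\R^m\to\R\cup\{\infty\}$, $t>0$, such that the following holds for all sequences $t_k\downarrow0$.
\begin{enumerate}[label=(R\arabic*)]
\item $P_t=0$ on $\Sigma$, and $P_{t_k}(x^k)\to\infty$ whenever $x^k\to x\notin\Sigma$.
\item $Q_t$ is nondecreasing in each argument, and $Q_{t_k}(u)\to0$ if $u<0$. Whenever $u^k\to u$, we have $\liminf_k Q_{t_k}(u^k)\ge0$, and $Q_{t_k}(u^k)\to\infty$ unless $u\le0$.
\end{enumerate}
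The regularized problem is to minimize
\[
M_t(x)=f(x)+Q_t(g(x))+P_t(x).
\]
The term $Q_t$ is omitted if $m=0$, and local minima are required to have finite value. The scheme
\begin{enumerate}[label=(\alph*)]
\item is \emph{flat of order $q$} if $P_t(x+d)=o(\|d\|^q)$ as $d\to0$, for each fixed $t>0$ and each $x$ with $\|x\|_0<\kappa$; \emph{flat} means flat of order one;
\item \emph{keeps the constraints} if $Q_t$ is the indicator function of $\{u\le0\}$; it is then determined by $P_t$ and applies to every $m$;
\item is \emph{symmetric} if $P_t$ is invariant under permutations and sign changes of its arguments and $Q_t$ is invariant under permutations.
\end{enumerate}
\end{definition}

For the Scholtes-type regularization, $P_t$ is the indicator function of
\begin{equation}\label{eq:proj}
\Big\{x\ \Big|\ \sum_{i=1}^n\min\{1,t/|x_i|\}\ge n-\kappa\Big\},\qquad\text{where }t/0=\infty,
\end{equation}
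and the constraints are kept. A local minimum $x$ of $M_t$, together with any feasible $y$, is a local minimum of NLP$(t)$. The set \eqref{eq:proj} is a neighbourhood of $\Sigma$, so this symmetric scheme is flat of every order. The same holds for the regularization $\min\{|x_i|,y_i\}\le t$ from \cite{BKS}.

The quadratic penalty $P_t=\dist(\cdot,\Sigma)^2/t$ behind penalty decomposition \cite{LZ} is flat of order one. Any scheme with differentiable $P_t$ is flat, because $P_t$ is minimal on $\Sigma$. If $P_t$ is twice differentiable, the scheme is flat of order two. Indeed, $P_t$ vanishes on all coordinate lines through a point with $\|x\|_0<\kappa$. Its Hessian there is positive semidefinite with zero diagonal, and hence zero.

Admissible terms $Q_t$ include the $\ell_1$ penalty, the quadratic penalty and the logarithmic barrier. Flatness excludes methods that keep the cardinality constraint or use an exact nonsmooth penalty for it. Methods that adapt $P_t$ or $Q_t$ to the problem, for instance through multiplier estimates, are not covered either.

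We state both theorems for symmetric schemes. The next remark transfers them to all others.

\begin{remark}\label{rem:sym}
Given any scheme, put $\hat P_t(x)=\min_\Pi P_t(\Pi x)$ and $\hat Q_t(u)=\min_{\Pi'}Q_t(\Pi'u)$. Here $\Pi$ runs over the signed permutation matrices and $\Pi'$ over the permutation matrices. This is a symmetric scheme, and it inherits properties (a) and (b). Let $x^t$ be a local minimum of the corresponding function $\hat M_t$, and let $\Pi,\Pi'$ attain the two minima at $x^t$ and $g(x^t)$. The function
\[
f(x)+Q_t(\Pi'g(x))+P_t(\Pi x)
\]
majorizes $\hat M_t$ and agrees with it at $x^t$. Hence $\Pi x^t$ is a local minimum for the given scheme applied to the relabelled data $f(\Pi^{-1}\cdot)$ and $\Pi'g(\Pi^{-1}\cdot)$. There are finitely many pairs $(\Pi,\Pi')$, so one of them occurs along a sequence $t_k\downarrow0$.
\end{remark}

Both proofs use a standard localization argument.

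\begin{lemma}\label{lem:local}
Let $K\subseteq\R^n$ be compact and let $x^*$ be the unique minimizer of $f$ on $K\cap\X$. Assume that $x^*$ is a limit of points $x\in K\cap\Sigma$ with $g(x)<0$. Then for every scheme and all small $t$, the function $M_t$ attains a finite minimum on $K$. Its minimizers on $K$ converge to $x^*$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
For $x\in K\cap\Sigma$ with $g(x)<0$ we have $M_t(x)\to f(x)$. Thus $\limsup_{t\downarrow0}\inf_KM_t\le f(x^*)$, and the infimum is attained by lower semicontinuity. By (R1) and (R2), any accumulation point $\bar x$ of minimizers lies in $K\cap\X$ and satisfies $f(\bar x)\le f(x^*)$. Hence $\bar x=x^*$.
\end{proof}

Since our points $x^*$ are not local minima, they must lie on the boundary of $K$. The task is to keep the minimizers of $M_t$ off this boundary while knowing almost nothing about $P_t$ and $Q_t$. We choose the data so that exchanging two coordinates improves a boundary point without changing the values of $P_t$ and $Q_t$. Flatness handles the boundary points that the exchange leaves fixed.

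\subsection{Failure of First Order Optimality under CC-MFCQ}

Let $1\le\sigma<\kappa<n$. Write $x=(\xi,z,w,\omega)\in\R\times\R^{\sigma+1}\times\R^{\kappa-\sigma-1}\times\R^{n-\kappa-1}$ and consider
\begin{equation}\label{eq:qp}
\begin{aligned}
\min\quad&f(x)=\xi^2+z_1^2+(2\xi+z_2-1)^2+\sum_{j=3}^{\sigma+1}(\xi+z_j-1)^2+\|w-e\|^2+\|\omega\|^2\\
\text{s.t.}\quad&\xi-z_1+8z_2\ge1,\qquad \xi+4z_1+z_2\ge1,\qquad \xi+7z_1+z_2\ge1,\\
&\xi+z_j\ge1\ \ (j=3,\dots,\sigma+1),\qquad w\ge\tfrac12e,\qquad\|x\|_0\le\kappa.
\end{aligned}
\end{equation}
Each $g_i$ is the right-hand side of a linear inequality minus its left-hand side. In the smallest case $n=3$, $\kappa=2$, $\sigma=1$, only $\xi,z_1,z_2$ and the first three inequalities are present. The objective is strongly convex. Define
\[
x^*=(1,0,e,0),\qquad \hat x=\big(0,(0,1,\dots,1),e,0\big).
\]
Both points are feasible, with $f(x^*)=2$ and $f(\hat x)=0$. The point $x^*$ has slack $\sigma$. Exactly $\sigma+2$ inequalities are active there, and the rank in Definition~\ref{def:defect} is one. So the defect is $\sigma+1$, and it drops to $\sigma$ if the third inequality is deleted.

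\begin{lemma}\label{lem:qp}
The following holds for \eqref{eq:qp}, with or without the third inequality.
\begin{enumerate}[label=(\alph*)]
\item If $x\in X$ and $\xi<1$, then $z_2,\dots,z_{\sigma+1}>0$.
\item If $x\in X$, $\xi\ge1$ and $x\ne x^*$, then $f(x)>f(x^*)$.
\item CC-MFCQ holds at every feasible point.
\item The segment $[x^*,\hat x]$ is feasible and $\nabla f(x^*)^T(\hat x-x^*)=-4$. The only local minimum is $\hat x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Four times the first inequality plus the second gives
\begin{equation}\label{eq:comb}
5(\xi-1)+33z_2\ge0.
\end{equation}
Together with $z_j\ge1-\xi$ for $j\ge3$, this proves (a). Next,
\begin{equation}\label{eq:grad}
\nabla f(x^*)^T(x-x^*)=6(\xi-1)+2z_2.
\end{equation}
For $\xi\ge1$ this is nonnegative by \eqref{eq:comb}, and strong convexity yields (b).

For (c) it suffices to find a direction supported in $\supp(x)$ along which all $g_i$ strictly decrease. If $\xi\ne0$, increase $\xi$ and $w$. If $\xi=0$, increase $z_2,\dots,z_{\sigma+1}$ and $w$, which is allowed by (a).

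The union of the supports of $x^*$ and $\hat x$ has $\kappa$ elements, so the segment is feasible. The derivative follows from \eqref{eq:grad}. Now let $x$ be a local minimum. If $\xi\ge1$, then $\supp(x^*)\subseteq\supp(x)$, so $[x,x^*]$ is feasible. Convexity and (b) force $x=x^*$, which is not a local minimum. Hence $\xi<1$, and $\supp(\hat x)\subseteq\supp(x)$ by (a). Then $[x,\hat x]$ is feasible and $x=\hat x$.
\end{proof}

\begin{theorem}[First Order Lower Bound]\label{thm:first}
Let $1\le\sigma<\kappa<n$ and apply any symmetric flat scheme to \eqref{eq:qp}.
\begin{enumerate}[label=(\alph*)]
\item For all small $t>0$, the function $M_t$ has a local minimum $x^t$ with $x^t\to x^*$ as $t\downarrow0$.
\item If the scheme keeps the constraints, this remains true after deleting the third inequality. Then $\sigma(x^*)=\delta(x^*)=\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)\quad Let
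\[
K=\big\{x\in\overline{B_{1/4}(x^*)}\ \big|\ z_2\le\max\{2z_1,z_1/2\}\big\}.
\]
Suppose that $x\in K\cap X$ has $\xi<1$. Then $z_2,\dots,z_{\sigma+1}>0$ by Lemma~\ref{lem:qp}(a), and the definition of $K$ gives $z_1>0$. All $\kappa+1$ components of $(\xi,z,w)$ are then nonzero. Hence $\xi\ge1$ on $K\cap\X$. By Lemma~\ref{lem:qp}(b), $x^*$ is the unique minimizer of $f$ on this set. The points $(1+\tau,0,e,0)$ with small $\tau>0$ lie in $K\cap\Sigma$ and satisfy $g<0$. So Lemma~\ref{lem:local} applies.

Let $t$ be small and let $x=x^t$ minimize $M_t$ on $K$. Then $x$ is close to $x^*$. It is a local minimum of $M_t$ on $\R^n$ once we have excluded $z_2=\max\{2z_1,z_1/2\}$. This equation means that
\[
(z_1,z_2)=\tau(1,2)\quad\text{or}\quad(z_1,z_2)=-\tau(2,1)\qquad\text{for some }\tau\ge0.
\]

Assume first that $\tau>0$. Let $x'$ arise from $x$ by exchanging $z_1$ and $z_2$. Then $x'\in K$. The three forms $-z_1+8z_2$, $4z_1+z_2$ and $7z_1+z_2$ take the values
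\[
(15,6,9)\ \text{ at }(1,2),\qquad(6,9,15)\ \text{ at }(2,1).
\]
In both cases $g(x')$ is therefore a permutation of $g(x)$. By symmetry,
\[
M_t(x)-M_t(x')=f(x)-f(x')=2(2\xi-1)(z_2-z_1)=2(2\xi-1)\tau>0.
\]
This contradicts the choice of $x$.

Now assume that $\tau=0$. The point $(\xi,z,w,0)$ lies in $K$ and has at most $\kappa-1$ nonzero components, so $P_t$ vanishes there. It has the same value of $g$ as $x$, and a smaller value of $f$ unless $\omega=0$. Thus $\omega=0$ and $\|x\|_0<\kappa$. Put $d=(-1,e,0,0)$. For small $s>0$ we have $x+sd\in K$ and $g(x+sd)\le g(x)$. Monotonicity of $Q_t$ and flatness give
\[
M_t(x+sd)\le M_t(x)+s\nabla f(x)^Td+o(s).
\]
By \eqref{eq:grad} we have $\nabla f(x^*)^Td=-4$, so $\nabla f(x)^Td<0$ for small $t$. This is again a contradiction.

\smallskip
(b)\quad The point $x^t$ from (a) now lies in $X$ and satisfies $f(x^t)\le M_t(x^t)\le M_t(x^*)=f(x^*)$. It lies in the interior of $K$, so $x^t\ne x^*$. Lemma~\ref{lem:qp}(b) gives $\xi<1$, and hence $z_1>0$ as above. Therefore $\xi+7z_1+z_2>\xi+4z_1+z_2\ge1$. The third inequality is inactive at $x^t$, and deleting it preserves local minimality.
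\end{proof}

The proof of (a) shows that the minimum of $M_t$ over the boundary of $K$ is strictly larger than $M_t(x^t)$. So every continuous path from $x^t$ to $\hat x$ has to climb, although $f$ decreases along the feasible segment from $x^*$ to $\hat x$.

\subsection{Failure of Second Order Optimality under CC-LICQ}

The previous example relies on linearly dependent constraints. At the level of second order conditions, no constraints are needed at all. Let $n\ge\kappa+2$, $\varepsilon=1/(4\kappa)$ and $\beta=(1+2\varepsilon)/(\kappa+1)$. Consider
\begin{equation}\label{eq:quartic}
\min\ f(x)=\sum_{i=1}^{n-1}x_i^2-\beta\Big(\sum_{i=1}^{\kappa+1}x_i\Big)^2-\varepsilon x_n^2+\|x\|^4\st\|x\|_0\le\kappa.
\end{equation}

\begin{theorem}[Second Order Lower Bound]\label{thm:second}
Problem \eqref{eq:quartic} satisfies CC-LICQ everywhere. Its only local minima are the global minima $\pm\sqrt{\varepsilon/2}\,e_n$, and the point $x^*=0$ violates \eqref{eq:sonc}. For every symmetric scheme that is flat of order two and all small $t>0$, the function $M_t$ has a local minimum $x^t$ with $x^t\to0$ as $t\downarrow0$.
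\end{theorem}

\begin{proof}
CC-LICQ holds because $X=\R^n$. We have $\nabla f(0)=0$, $e_n\in\mathcal C_\X(0)$ and $e_n^T\nabla^2f(0)e_n=-2\varepsilon$, so \eqref{eq:sonc} fails. Note that $\beta\kappa<1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_{i=1}^{n-1}x_i^2-\beta\Big(\sum_{i=1}^{\kappa+1}x_i\Big)^2\ge(1-\beta\kappa)\sum_{i=1}^{n-1}x_i^2\qquad\text{for all }x\in\Sigma.
\end{equation}
At a feasible point with $(x_1,\dots,x_{n-1})\ne0$, scaling these components towards zero therefore decreases $f$. On the remaining axis, $f$ equals $x_n^4-\varepsilon x_n^2$. This identifies the local and global minima.

Now let
\[
K=\Big\{x\in\overline{B_1(0)}\ \Big|\ |x_n|\le(1+\varepsilon)\min_{i\le\kappa+1}|x_i|\Big\}.
\]
On $K\cap\Sigma$ one of $x_1,\dots,x_{\kappa+1}$ vanishes, and hence so does $x_n$. By \eqref{eq:cs}, the origin is the unique minimizer of $f$ on $K\cap\Sigma$. So Lemma~\ref{lem:local} applies.

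Let $t$ be small and let $x=x^t$ minimize $M_t$ on $K$. For $d=e_1+\dots+e_{\kappa+1}$ and small $s>0$ we have $sd\in K$. Flatness of order two gives
\[
M_t(sd)=-2\varepsilon(\kappa+1)s^2+o(s^2).
\]
Thus $f(x)\le M_t(x)<0$. Put $\tau=\min_{i\le\kappa+1}|x_i|$. It remains to exclude $|x_n|=(1+\varepsilon)\tau$.

Assume that this equation holds. If $\tau=0$, then $x_n=0$ and at most $\kappa$ of $x_1,\dots,x_{\kappa+1}$ are nonzero. The inequality in \eqref{eq:cs} then holds at $x$ and gives $f(x)\ge0$, which is false. So $\tau>0$.

Replacing all components by their absolute values preserves $K$ and $P_t$ and does not increase $f$. We may thus assume $x\ge0$. Choose $j\le\kappa+1$ with $x_j=\tau$, and let $x'$ arise by exchanging $x_j$ and $x_n$. Then $x'\in K$, $\|x'\|=\|x\|$ and $P_t(x')=P_t(x)$. The sum $x_1+\dots+x_{\kappa+1}$ is at least $(\kappa+1)\tau$ and increases by $\varepsilon\tau$. Consequently
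\[
f(x')-f(x)\le(1+\varepsilon)\big((1+\varepsilon)^2-1\big)\tau^2-2\beta(\kappa+1)\varepsilon\tau^2=\varepsilon^2(\varepsilon-1)\tau^2<0.
\]
This contradicts the choice of $x$.
\end{proof}

Here the defect is zero and the slack $\kappa$ is arbitrary. So no amount of slack makes \eqref{eq:sonc} pass to the limit. For first order conditions the situation is different, as we show next.

\section{A Matching Convergence Result for the Scholtes Regularization}\label{sec:scholtes}

Let $(x,y)$ be a KKT point of NLP$(t)$ with $t>0$. Its multipliers satisfy
\begin{equation}\label{eq:kkt}
\nabla_xL(x,\lambda,\mu)+\tilde\gamma\circ y=0,\qquad\tilde\gamma_ix_i+\alpha_i=\nu\quad(i=1,\dots,n),
\end{equation}
with the following sign conditions. We have $\lambda\ge0$ and $\supp(\lambda)\subseteq I_g(x)$. We have $\nu\ge0$, with $\nu=0$ if $e^Ty>n-\kappa$. We have $\alpha_i\ge0$ if $y_i>0$, and $\alpha_i\le0$ if $y_i<1$. Finally $\tilde\gamma_ix_i\ge0$, with $\tilde\gamma_i=0$ unless $|x_i|y_i=t$. Put
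\[
\gamma=\tilde\gamma\circ y,\qquad\theta=\nu/t,\qquad F=\{i\mid y_i<1\}.
\]
The next lemma is a quantitative form of an argument from the proof of \cite[Theorem 3.1]{BBCS}.

\begin{lemma}\label{lem:kkt}
We have $|\gamma_i|\le\theta y_i^2$ for all $i$, and $\theta\le n^2\|\gamma\|$. If $\theta>0$, then $|F|\ge\kappa+1$ and
\[
|x_i|y_i=t,\qquad\tilde\gamma_ix_i=\nu,\qquad|\gamma_i|=\theta y_i^2\qquad\text{for all }i\in F.
\]
\end{lemma}

\begin{proof}
If $\tilde\gamma_i\ne0$, then $|x_i|y_i=t$ and $\alpha_i\ge0$. Hence $|\gamma_i|=\tilde\gamma_ix_iy_i^2/t\le\theta y_i^2$. This settles the case $\theta=0$. Let $\theta>0$ and $i\in F$. Then $\alpha_i\le0$, so $\tilde\gamma_ix_i\ge\nu>0$. It follows that $|x_i|y_i=t$ and $\alpha_i=0$, which gives the three equations.

From $e^Ty=n-\kappa$ we see that $F\ne\emptyset$ and $\sum_{i\in F}y_i=|F|-\kappa$. This integer is positive. Hence $|F|\ge\kappa+1$, and some $i\in F$ has $y_i\ge1/n$. For this index, $|\gamma_i|\ge\theta/n^2$.
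\end{proof}

By the \emph{tangent space} of NLP$(t)$ at a feasible point we mean the subspace orthogonal to the gradients of all active constraints.

\begin{theorem}[Negative Curvature at Spurious Limits]\label{thm:index}
Let $t_k\downarrow0$, and let $(x^k,y^k)$ be KKT points of \textnormal{NLP}$(t_k)$ converging to $(x^*,y^*)$. Assume that CC-MFCQ holds at $x^*$, together with one of the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item Problem \eqref{eq:cc} is convex.
\item We have $d^T\nabla^2_{xx}L(x^*,\lambda,\mu)d>0$ for all $d\in\mathcal C(x^*,y^*)\setminus\{0\}$ and all S-stationary multipliers $(\lambda,\mu,\gamma)$ of $(x^*,y^*)$.
\end{enumerate}
Suppose that $x^*$ is not a KKT point of $\min\{f(x)\mid x\in X\}$. Then $y_i^*>0$ for all $i\in I_0(x^*)$. Moreover, for large $k$ the tangent space at $(x^k,y^k)$ has a subspace of dimension at least $\sigma(x^*)-\delta(x^*)$ on which the Hessian of the Lagrangian of \textnormal{NLP}$(t_k)$ is negative definite for every KKT multiplier.
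\end{theorem}

\begin{proof}
\emph{Step 1: Bounds on the multipliers.}
Choose arbitrary multipliers for each $k$. Lemma~\ref{lem:kkt} gives $|\gamma_i^k|\le n^2\|\gamma^k\|(y_i^k)^2$. Suppose that the norm of $(\lambda^k,\mu^k,\gamma^k)$ tends to infinity along a subsequence. Divide the first equation of \eqref{eq:kkt} by this norm and pass to a limit. The $\gamma$-part of the limit vanishes wherever $y_i^*=0$, and in particular on $\supp(x^*)$. This contradicts CC-MFCQ.

So $(\lambda^k,\mu^k,\gamma^k)$ and $\theta_k$ are bounded. Every accumulation point of the former sequence is an S-stationary multiplier. If $\theta_k\to0$ along a subsequence, we obtain such a multiplier with $\gamma=0$, which is excluded by assumption. The multipliers were chosen arbitrarily. Hence for large $k$ all triples $(\lambda^k,\mu^k,\gamma^k)$ are uniformly bounded, and all $\theta_k$ lie in a fixed compact subset of $(0,\infty)$.

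\smallskip
\emph{Step 2: Positivity of $y^*$ on $I_0(x^*)$.}
Partition the indices into
\[
S=\supp(x^*),\qquad B=\{i\mid y_i^*>0\},\qquad N=\{i\mid x_i^*=y_i^*=0\},
\]
and suppose that $N\ne\emptyset$. Within this step we pass to a subsequence on which $(\lambda^k,\mu^k,\gamma^k)$ converges to some $(\lambda^*,\mu^*,\gamma^*)$ and $J=I_g(x^k)\subseteq I_g(x^*)$ is constant. Put $L_k=L(\cdot,\lambda^k,\mu^k)$, $\Delta^k=x^k-x^*$ and
\[
\rho_k=\|\nabla L_k(x^k)-\nabla L_k(x^*)\|,\qquad
a_k=\sum_{i\in N}\gamma_i^kx_i^k,\qquad
b_k=\sum_{i\notin B}|\gamma_i^k|.
\]
Then $\rho_k=O(\|\Delta^k\|)$, and $x_i^k=O(t_k)$ for $i\in B$. For large $k$ we have $S\cup N\subseteq F_k$. By Lemma~\ref{lem:kkt}, $\gamma_i^k=O(t_k^2)$ for $i\in S$, and
\[
a_k=\theta_kt_k\sum_{i\in N}y_i^k=\theta_kt_k^2\sum_{i\in N}\frac1{|x_i^k|},\qquad
b_k=\theta_k\sum_{i\in N}(y_i^k)^2+O(t_k^2).
\]
Since $x_i^k\to0$ and $y_i^k\to0$ for $i\in N$, we obtain
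\begin{equation}\label{eq:orders}
a_k/t_k^2\to\infty,\qquad b_k\to0,\qquad t_kb_k=o(a_k).
\end{equation}

Consider the linear system
\[
\nabla_xL(x^*,\lambda,\mu)+\gamma=0,\qquad\lambda\ge0,\qquad\lambda_j=0\ \ (j\notin J),\qquad\gamma_i=0\ \ (i\notin B).
\]
It is solved by $(\lambda^*,\mu^*,\gamma^*)$, and its residual at $(\lambda^k,\mu^k,\gamma^k)$ is at most $\rho_k+b_k$. By Hoffman's lemma \cite{Ho}, the distance to the solution set of a fixed consistent linear system is at most a constant times the residual. So there are solutions $(\bar\lambda^k,\bar\mu^k,\bar\gamma^k)$ within distance $O(\rho_k+b_k)$ of $(\lambda^k,\mu^k,\gamma^k)$. We split the following scalar product over $N$, $S$ and $B$ and use \eqref{eq:orders}. For some $C>0$ and all large $k$,
\begin{equation}\label{eq:key}
(\gamma^k-\bar\gamma^k)^T\Delta^k\ \ge\ a_k-Ct_k^2-Ct_k(\rho_k+b_k)\ \ge\ \tfrac12a_k-Ct_k\rho_k.
\end{equation}
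Let $\bar L_k=L(\cdot,\bar\lambda^k,\bar\mu^k)$. The functions $h$ and $g_j$, $j\in J$, vanish at both $x^k$ and $x^*$. Thus $L_k$ and $\bar L_k$ agree with $f$ at these two points.

Assume (A1). The convex function $\psi_k(x)=L_k(x)+(\gamma^k)^Tx$ is minimal at $x^k$, and $\|\nabla\psi_k(x^*)\|=\rho_k\to0$. The gradients $\nabla\psi_k$ have a common Lipschitz constant $\ell>0$ on $\overline{B_1(x^*)}$. A gradient step from $x^*$ with step size $1/\ell$ shows that $\psi_k(x^k)\le\psi_k(x^*)-\rho_k^2/(2\ell)$. The convex function $\bar L_k(x)+(\bar\gamma^k)^Tx$ is minimal at $x^*$. These two facts read
\[
f(x^k)-f(x^*)+(\gamma^k)^T\Delta^k\le-\frac{\rho_k^2}{2\ell},\qquad
f(x^k)-f(x^*)+(\bar\gamma^k)^T\Delta^k\ge0.
\]
Subtracting and using \eqref{eq:key} yields
\[
\tfrac12a_k\le Ct_k\rho_k-\frac{\rho_k^2}{2\ell}\le\tfrac12\ell C^2t_k^2.
\]
This contradicts \eqref{eq:orders}.

Assume (A2), and let $H=\nabla^2_{xx}L(x^*,\lambda^*,\mu^*)$. We have
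\[
\bar\gamma^k-\gamma^k=\nabla L_k(x^k)-\nabla L_k(x^*)+\nabla(L_k-\bar L_k)(x^*).
\]
The function $L_k-\bar L_k$ vanishes at $x^*$ and $x^k$, and its Hessian tends to zero uniformly near $x^*$. Taylor's theorem gives $\nabla(L_k-\bar L_k)(x^*)^T\Delta^k=o(\|\Delta^k\|^2)$. Therefore
\[
(\bar\gamma^k-\gamma^k)^T\Delta^k=(\Delta^k)^TH\Delta^k+o(\|\Delta^k\|^2).
\]
For $i\in N$ we have $\|\Delta^k\|\ge|x_i^k|=t_k/y_i^k$, so $t_k=o(\|\Delta^k\|)$. Now \eqref{eq:key} shows that $(\Delta^k)^TH\Delta^k\le o(\|\Delta^k\|^2)$.

Let $d$ be an accumulation point of $\Delta^k/\|\Delta^k\|$. Then $d^THd\le0$, and $d_i=0$ for $i\in B$. Feasibility gives $Dh(x^*)d=0$ and $\nabla g_j(x^*)^Td\le0$ for $j\in I_g(x^*)$, with equality for $j\in J$. Since $\supp(\lambda^*)\subseteq J$ and $\supp(\gamma^*)\subseteq B$, stationarity gives $\nabla f(x^*)^Td=0$. Thus $d\in\mathcal C(x^*,y^*)\setminus\{0\}$, contrary to (A2). In both cases we conclude that $N=\emptyset$.

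\smallskip
\emph{Step 3: Directions of negative curvature.}
Let $G_k=F_k\setminus S$. Lemma~\ref{lem:kkt} gives $|G_k|\ge\sigma(x^*)+1$ for large $k$. Let $c$ be as in Definition~\ref{def:defect}. Choose a maximal set $R\subseteq S$ such that the columns of $Dc(x^*)$ with indices in $R$ are linearly independent. Then $c$ has $|R|+\delta(x^*)$ components.

Let $V_k$ consist of all $(u,v)\in\R^n\times\R^n$ with $u_i=v_i=0$ for $i\notin R\cup G_k$ and
\[
v_i=-y_i^ku_i/x_i^k\ \ (i\in R\cup G_k),\qquad Dc(x^k)u=0,\qquad e^Tv=0.
\]
This is well defined for large $k$ because $R\cup G_k\subseteq F_k$. We have $y^k\circ u+x^k\circ v=0$, and $v_i=0$ whenever $y_i^k\in\{0,1\}$. So $V_k$ lies in the tangent space. Counting equations gives
\[
\dim V_k\ge|R|+|G_k|-\big(|R|+\delta(x^*)\big)-1\ge\sigma(x^*)-\delta(x^*).
\]
The columns of $Dc(x^k)$ with indices in $R$ converge to linearly independent vectors. Hence $\|u\|^2\le C'\sum_{i\in G_k}u_i^2$ on $V_k$, with $C'$ independent of $k$.

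By Lemma~\ref{lem:kkt}, the Hessian form of the Lagrangian of NLP$(t_k)$ at $(u,v)\in V_k$ is
\[
u^T\nabla^2L_k(x^k)u+2\sum_{i=1}^n\tilde\gamma_i^ku_iv_i
=u^T\nabla^2L_k(x^k)u-\frac{2\theta_k}{t_k}\sum_{i\in R\cup G_k}(y_i^k)^3u_i^2.
\]
By Step 1, $\nabla^2L_k(x^k)$ is bounded and $\theta_k$ is bounded away from zero, uniformly over all multipliers. By Step 2, the numbers $y_i^k$ with $i\in G_k$ are bounded away from zero. Since $t_k\to0$, the form is negative definite on $V_k$ for large $k$.
\end{proof}

Combining this theorem with Section~\ref{sec:lower} gives the exact threshold.

\begin{corollary}[Sharp Threshold]\label{cor:threshold}\hfill
\begin{enumerate}[label=(\alph*)]
\item Let $t_k\downarrow0$, and let local minima $(x^k,y^k)$ of \textnormal{NLP}$(t_k)$ converge to $(x^*,y^*)$. Assume CC-MFCQ at $x^*$ and either \textnormal{(A1)} or \textnormal{(A2)}. If $\sigma(x^*)>\delta(x^*)$, then $x^*$ is a KKT point of $\min\{f(x)\mid x\in X\}$.
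\item Consider such a sequence for a convex problem with CC-MFCQ at $x^*$. Then $x^*$ is a local minimum of \eqref{eq:cc} if $\sigma(x^*)=0$, and a global minimum if $\sigma(x^*)>\delta(x^*)$. Under CC-LICQ it is thus always a local minimum.
\item Let $1\le\sigma<\kappa<n$ and $\delta\ge\sigma$, and take any flat scheme that keeps the constraints. Then there are a strongly convex quadratic problem \eqref{eq:cc} with affine constraints and CC-MFCQ, a sequence $t_k\downarrow0$, and local minima of $M_{t_k}$ whose limit has slack $\sigma$, defect $\delta$ and a feasible first order descent direction.
\end{enumerate}
\end{corollary}

\begin{proof}
(a)\quad For large $k$, standard MFCQ holds for NLP$(t_k)$ at $(x^k,y^k)$ by \cite[Theorem 3.2]{BBCS}; see also \cite[Theorem 4.2]{BS}. A local minimum of a $C^2$ program with MFCQ is a KKT point, and for each critical direction there is a KKT multiplier whose Hessian form is nonnegative in that direction \cite{BT,BoS}. At a KKT point, every vector of the tangent space is critical. If the claim were false, Theorem~\ref{thm:index} would provide a critical direction without such a multiplier.

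\smallskip
(b)\quad If $\sigma(x^*)>\delta(x^*)$, then $x^*$ minimizes $f$ on $X$ by (a) and convexity. Let $\sigma(x^*)=0$. The limit has an S-stationary multiplier by \cite[Theorem 3.1]{BBCS}. By convexity, $x^*$ minimizes $f$ on $\{x\in X\mid\supp(x)\subseteq\supp(x^*)\}$. This set coincides with $\X$ near $x^*$.

\smallskip
(c)\quad For $\delta=\sigma$, use Theorem~\ref{thm:first}(b), Lemma~\ref{lem:qp} and Remark~\ref{rem:sym}. Repeating an active inequality raises the defect by one. It changes neither $M_t$ nor the validity of CC-MFCQ.
\end{proof}

By the observation after Definition~\ref{def:defect}, parts (b) and (c) cover all values of slack and defect that can occur under CC-MFCQ. We close with two examples on the assumptions of part (a). The first shows that KKT points cannot replace local minima.

\begin{example}
Take the problem from \cite[Example 4.4]{BS}, with $f(x)=\|x-(0,1,2)^T\|^2$, $X=\R^3$ and $\kappa=1$. It is shown there that KKT points of NLP$(t)$ cannot approach $(0,e)$. They can, however, approach $x^*=0$ with a different $y^*$. By \eqref{eq:kkt}, the pair $x=(0,t/\eta,t/(1-\eta))$, $y=(1,\eta,1-\eta)$ with $\eta\in(0,1)$ is a KKT point if
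\[
\frac{1-t/\eta}{\eta^2}=\frac{2-t/(1-\eta)}{(1-\eta)^2}>0.
\]
For $t=0$ this equation has the simple root $\eta=\sqrt2-1$. The implicit function theorem gives KKT points for all small $t$, with $x\to0$. The limit has slack one and defect zero, and $\nabla f(0)\ne0$. By Corollary~\ref{cor:threshold}(a), these points are not local minima for small $t$.
\end{example}

The second example shows that (A1) and (A2) cannot both be dropped.

\begin{example}
Let $X=\R^2$, $\kappa=1$ and $f(x)=x_1^4-(1+x_1)x_2$. For $x_1>t$, the set \eqref{eq:proj} is described by $|x_2|\le t+t^2/(x_1-t)$, and $f$ decreases in $x_2$. Each local minimum $x_1>t$ of
\[
\varphi_t(x_1)=x_1^4-(1+x_1)\Big(t+\frac{t^2}{x_1-t}\Big)
\]
therefore yields a local minimum of NLP$(t)$. As $t\downarrow0$, the functions $t^{-4/3}\big(\varphi_t(t^{1/3}s)+t\big)$ converge uniformly on $[\frac12,1]$ to $s^4-s$. The unique minimizer $4^{-1/3}$ of this limit is an interior point. So NLP$(t)$ has local minima with $x\to0$. The origin has slack one and defect zero, but $\nabla f(0)=-e_2$.
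\end{example}

\section{Conclusion}

For convex $C^2$ problems with CC-MFCQ, limits of local minima of the Scholtes-type regularization can be spurious only if the slack is positive and at most the defect. No flat scheme that keeps the constraints can shrink this range, and treating the constraints by a penalty or barrier does not help once the defect exceeds a positive slack. For nonconvex problems with $n\ge\kappa+2$, schemes that are flat of order two cannot guarantee the second order necessary condition, even under CC-LICQ. Stronger guarantees require subproblems that are not flat, subproblems adapted to the problem, or a rule for choosing among their local minima. We leave open whether a flat scheme that also relaxes the other constraints can succeed when slack and defect are equal and positive.

\end{document}
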